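\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{expl}[thm]{Example}
\newenvironment{pf}{\par\noindent{\sl Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ar}{\mathrm{arg}}

\begin{document}

\title{\bf The universal theory of stratified fixed points over strong models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stratified complete lattices called strong models carry two lattice structures: the original one, with operations $\wedge,\vee$, and the lexicographic one, with operations $\sqcap,\sqcup$. Weakly monotone functions over them have lexicographically least and greatest fixed points, written $\mu$ and $\nu$. We ask which laws these operations obey when they are nested freely and the function symbols range over all weakly monotone functions.

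We characterize, by a finite game, the relative positions that finitely many such terms can take in a strong model. It follows that validity of universal sentences in strong models is decidable and independent of the limit ordinal indexing the strata. The problem is $\Pi_2^p$-complete, and coNP-complete without $\nu$.

Both lower bounds hold already for identities whose only lattice operations are $\sqcap,\sqcup$. The original lattice structure behaves differently. Its valid identities are given by a fair bisimulation, and recognizing them is NP-complete, and polynomial without $\nu$.
\end{abstract}

\section{Introduction}

Negation makes the immediate consequence operator of a logic program non-monotone. Rondogiannis and Wadge \cite{RW} nevertheless obtained a least model by using a transfinite scale of truth values, and \'Esik and Rondogiannis \cite{ER} turned their argument into an abstract fixed point theorem. It concerns complete lattices $(L,\leq)$ with preorderings $\sqsubseteq_\alpha$, $\alpha<\kappa$, which together determine a second, lexicographic, complete lattice order $\sqsubseteq$. A function that preserves each $\sqsubseteq_\alpha$ is called weakly monotone. It may preserve neither $\leq$ nor $\sqsubseteq$, yet it has a $\sqsubseteq$-least fixed point. A related framework is developed in \cite{CCR}.

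\'Esik \cite{Rep} represented two classes of these structures, the models and the strong models, as inverse limits. He deduced that strong models are self-dual, and that the fixed points of a weakly monotone function form a complete lattice. A strong model therefore has two meets, two joins and two fixed point operations, and all of them can be nested. Our question is which laws they satisfy.

The closest earlier result is \'Esik's theorem \cite{Eq} that the stratified least fixed point operation satisfies exactly the identities of iteration theories, just as the least fixed point operation on monotone functions does. (See \cite{CE} for the corresponding study of the well-founded fixed point.) That theorem involves no lattice operations, greatest fixed points or hypotheses. When lattice operations are added, the agreement with the monotone case ends, and it does so differently for the two lattice structures (Example~\ref{ex}).

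We prove the following, with validity taken over all strong models and all weakly monotone functions.
\begin{itemize}
\item A finite game decides whether the values of finitely many terms can be compared, stratum by stratum, in a prescribed way (Theorem~\ref{realization}). Hence the universal theory is decidable and does not depend on the limit ordinal $\kappa$ (Corollary~\ref{upper}).
\item An identity built from function symbols and $\wedge,\vee,\mu,\nu$ is valid iff its two sides are fairly bisimilar (Theorem~\ref{bisim}). For $\vee$ and $\mu$ alone, this is strong bisimilarity (Corollary~\ref{milner}).
\item The complexity of validity is as follows (Corollary~\ref{table}). Function symbols and $\mu$ are allowed in every entry. The second row also holds for validity in all models.
\end{itemize}
\begin{center}
\begin{tabular}{l|c|c}
 & without $\nu$ & with $\nu$\\ \hline
identities in $\wedge,\vee$ & in P & NP-complete\\
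identities in $\sqcap,\sqcup$ & coNP-complete & $\Pi_2^p$-complete\\
all universal sentences & coNP-complete & $\Pi_2^p$-complete
\end{tabular}
\end{center}

The main new tool is a notion of tangency. At each point, a weakly monotone function is tangent to a monotone one, and the solution of a system of nested fixed point equations depends only on the tangents at that solution. On product lattices, this is related to the freezing of lower strata in \cite{VGD}. Our game extends Santocanale's game for free $\mu$-lattices \cite{San} by strata, function symbols and hypotheses. The encoding of existential quantifiers in the lower bounds adapts the reduction of Chatterjee, Henzinger and Piterman \cite{CHP}, which Prakash \cite{Pr} applied to simulation of parity automata.

Section~\ref{s-models} fixes the language. Section~\ref{s-tangents} introduces tangents, and Section~\ref{s-systems} applies them to systems of equations. The game is studied in Section~\ref{s-game} and yields the Realization Theorem in Section~\ref{s-real}. Section~\ref{s-bisim} treats the identities of $\wedge,\vee$, and Section~\ref{s-lower} contains the lower bounds.

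\section{Models, terms and examples}
\label{s-models}

In this section we collect what we need from \cite{Rep} and define the sentences to be decided. A limit ordinal $\kappa$ is fixed, and the ordinals below it are called \emph{levels}. Unless stated otherwise, $\alpha,\beta,\gamma$ are levels. We write $[n]=\{1,\ldots,n\}$.

We use the axiomatization in \cite[Theorem 6.1, Corollary 6.2]{Rep}. A \emph{model} is a complete lattice $(L,\leq)$ with monotone maps $x\mapsto x|_\alpha$ such that
\begin{itemize}
\item $(x|_\alpha)|_\beta=x|_{\min(\alpha,\beta)}$ and $x=\bigvee_\alpha x|_\alpha$,
\item if $X\neq\emptyset$ and $x|_\alpha=y$ for all $x\in X$, then $(\bigvee X)|_\alpha=y$.
\end{itemize}
It is \emph{strong} if each $|_\alpha$ preserves all suprema.

Write $x\leq_\alpha y$ for $x|_\alpha\leq y|_\alpha$, which is equivalent to $x|_\alpha\leq y$. Write $x=_\alpha y$ for $x|_\alpha=y|_\alpha$, and $x=_{<\alpha}y$ if $x=_\beta y$ for all $\beta<\alpha$. Then $x\sqsubseteq_\alpha y$ means that $x=_{<\alpha}y$ and $x\leq_\alpha y$. These relations extend to tuples componentwise. A function $L^k\to L^l$ is \emph{weakly monotone} if it preserves every $\sqsubseteq_\alpha$; it then preserves $=_\alpha$ and $=_{<\alpha}$. Let $\sqsubset_\alpha$ be the strict part of $\sqsubseteq_\alpha$. For $x,y\in L$, put $x\sqsubseteq y$ if $x=y$ or $x\sqsubset_\alpha y$ for some $\alpha$.

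The following hold in every model \cite[Section 8]{Rep}.
\begin{itemize}
\item[F1.] $(L,\sqsubseteq)$ is a complete lattice, and $x\leq y$ implies $x\sqsubseteq y$. We denote its binary operations by $\sqcap$ and $\sqcup$.
\item[F2.] With respect to $\sqsubseteq$, a weakly monotone $f:L\to L$ has a least pre-fixed point $\mu f$ and a greatest post-fixed point $\nu f$. Both are fixed points.
\item[F3.] If $z=_{<\alpha}\mu f$ and $f(z)\leq_\alpha z$, then $\mu f\leq_\alpha z$. If $z=_{<\alpha}\nu f$ and $z\leq_\alpha f(z)$, then $z\leq_\alpha\nu f$.
\end{itemize}
F3 restates the construction in the proofs of Theorem 8.8 and Corollary 8.9 of \cite{Rep}, with $X=\emptyset$. If $f$ is also monotone, then by F1, $\mu f$ and $\nu f$ are its ordinary least and greatest fixed points. Below, $\eta$ stands for $\mu$ or $\nu$.

\begin{lem}
\label{compare}
Let $f,g:L\to L$ be weakly monotone functions on a model, with $\eta f=_{<\alpha}\eta g$. If $f(z)\leq_\alpha g(z)$ for all $z=_{<\alpha}\eta f$, then $\eta f\leq_\alpha\eta g$.
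\end{lem}
\begin{pf}
Apply F3 to $f(\mu g)\leq_\alpha\mu g$, or to $\nu f\leq_\alpha g(\nu f)$.
\end{pf}

By induction on levels, the lemma shows that $p\mapsto\eta z.f(z,p)$ is weakly monotone whenever $f$ is. For $\mu$ this is in \cite{Eq}.

\begin{lem}
\label{lex}
If $L$ is a model, then $(L,\sqsubseteq)$, with the same maps $|_\alpha$, is a strong model having the same relations $\sqsubseteq_\alpha$.
\end{lem}
\begin{pf}
Fix $\alpha$. The $=_\alpha$-class of $x$ has the $\leq$-least element $x|_\alpha$ and a $\leq$-greatest element $\overline x$. If $x\sqsubseteq y$ and $x\neq_\alpha y$, then $x\sqsubset_\beta y$ for some $\beta\leq\alpha$, so the whole class of $x$ is $\sqsubseteq$-below the whole class of $y$. Hence $x\mapsto x|_\alpha$ and $x\mapsto\overline x$ preserve $\sqsubseteq$. They are adjoint, since $x\sqsubseteq\overline{x|_\alpha}$ and $\overline x|_\alpha\sqsubseteq x$. So $|_\alpha$ preserves $\sqsubseteq$-suprema.

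Suppose that $x|_\alpha\sqsubseteq z$ for all $\alpha$ and $x\neq z$. The remark on classes, at a level with $x\neq_\alpha z$, gives $x\sqsubseteq z$. Thus $x$ is the $\sqsubseteq$-supremum of the $x|_\alpha$. The same remark and F1 show that when $x=_{<\alpha}y$, we have $x|_\alpha\sqsubseteq y|_\alpha$ iff $x\leq_\alpha y$.
\end{pf}

From now on $L$ denotes a strong model. Each $|_\alpha$ has a right adjoint $|^\alpha$, and these maps make the order dual of $L$ a strong model \cite[Section 9]{Rep}. Let $|_\kappa$ and $|^\kappa$ be the identity, and let $\leq_\kappa$ be $\leq$. For $\alpha,\beta\leq\kappa$ we have
\begin{gather}
x|_\beta\leq_\alpha y\iff x\leq_{\min(\alpha,\beta)}y\iff x\leq_\alpha y|^\beta,\label{e1}\\
\textstyle\bigvee X\leq_\alpha\bigwedge Y\iff x\leq_\alpha y\ \text{ for all }x\in X,\ y\in Y.\label{e2}
\end{gather}
Let $\delta(x,y)$ be the least level $\alpha$ with $x\not\leq_\alpha y$, or $\kappa$ if there is none. Put $\Delta(x,y)=\min(\delta(x,y),\delta(y,x))$. These definitions apply to tuples too, and $x=_{<\alpha}y$ iff $\alpha\leq\Delta(x,y)$. For distinct $x,y\in L$, we have $x\sqsubseteq y$ iff $\delta(y,x)<\delta(x,y)$.

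\emph{Terms} are built from variables and function symbols by $\wedge,\vee,\sqcap,\sqcup$, the binders $\mu x$ and $\nu x$, and operations $|_\xi$ and $|^\xi$, where $\xi$ is a level variable. An \emph{interpretation} consists of a strong model, a weakly monotone function for each function symbol, and a level for each level variable. The operations $\wedge,\vee,|_\alpha,|^\alpha$ are weakly monotone by (\ref{e1}) and (\ref{e2}), and hence so are $\sqcap,\sqcup$, by Lemma~\ref{lex}. So every term denotes a weakly monotone function. Free variables will be treated as nullary function symbols.

A \emph{universal sentence} is a Boolean combination of formulas
$$s=t,\qquad s\leq t,\qquad s\sqsubseteq t,\qquad s\sqsubseteq_\xi t,\qquad \xi<\zeta,$$
where $s,t$ are closed terms. It is \emph{valid} if it holds in every interpretation. An \emph{identity in $\wedge,\vee$} is a sentence $s=t$ that uses only function symbols, $\mu$, $\nu$ and these two operations. Identities in $\sqcap,\sqcup$ are defined in the same way.

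\begin{expl}
\label{ex}
{\rm
By Lemma~\ref{lex}, a valid identity in $\wedge,\vee$ stays valid when rewritten in $\sqcap,\sqcup$. A valid identity in $\sqcap,\sqcup$ holds for monotone functions on complete lattices, as we see by taking each $|_\alpha$ to be the identity. Neither implication can be reversed.

Let $L=\{0,1\}^2$, with $(a,b)|_0=(a,0)$ and $|_\alpha$ the identity for $\alpha>0$. The identity $\mu f\sqcup\nu f=\nu f$ is valid, but its $\vee$-form fails for $f(a,b)=(a,1-a)$. The identity $g(x)\sqcup g(x\sqcup y)=g(x\sqcup y)$ holds in the monotone setting, but fails for $g(a,b)=(0,1-a)$.
}
\end{expl}

\section{Tangents}
\label{s-tangents}

In this section we show that, seen from a single point, a weakly monotone function cannot be distinguished from a monotone one.

Call a function \emph{regular} if it preserves every $\leq_\alpha$. A regular function is both monotone and weakly monotone. The operations $\wedge,\vee,|_\beta,|^\beta$ are regular. We write $g=_\alpha g'$ if $g(x)=_\alpha g'(x)$ for all $x$.

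Weakly monotone functions $f,g:L^k\to L^l$ are \emph{$\alpha$-tangent at $a$} if
$$f(x)=_\beta g(x)\quad\text{whenever }\beta\leq\alpha\text{ and }x=_{<\beta}a.$$
They are \emph{tangent at $a$} if this holds for all $\alpha$. Note that $\alpha$-tangency at $a$ depends only on the $=_{<\alpha}$-class of $a$. It is preserved by tupling, and it obeys a chain rule: if in addition $f',g'$ are $\alpha$-tangent at $f(a)$, then $f'\circ f$ and $g'\circ g$ are $\alpha$-tangent at $a$. Indeed, $f'(f(x))=_\beta g'(f(x))=_\beta g'(g(x))$ for $\beta$ and $x$ as above.

\begin{lem}
\label{envelope}
Let $T\subseteq L^k\times L\times\kappa$ be closed under decreasing the last coordinate. Then
$$g_T(x)=\bigvee\{w|_\gamma:(z,w,\gamma)\in T,\ z\leq_\gamma x\}$$
is regular, and $g_T(x)|_\alpha$ is the supremum of those joinands for which $\gamma\leq\alpha$.
\end{lem}
\begin{pf}
The map $|_\alpha$ preserves suprema and sends the joinand of $(z,w,\gamma)$ to that of $(z,w,\min(\alpha,\gamma))$. This proves the second claim. If $x\leq_\alpha y$, then each joinand for $x$ with $\gamma\leq\alpha$ is also one for $y$, which proves the first.
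\end{pf}

\begin{prop}
\label{tangent}
For a weakly monotone $f:L^k\to L$ there are regular functions $f^a$, $a\in L^k$, such that $f^a$ is tangent to $f$ at $a$, and $f^a=_\alpha f^b$ whenever $a=_{<\alpha}b$.
\end{prop}
\begin{pf}
Let $f^a=g_T$, where $T=\{(z,f(z),\gamma):z=_{<\gamma}a\}$. The triples with $\gamma\leq\alpha$ depend only on the $=_{<\alpha}$-class of $a$, which gives the last claim.

Let $x=_{<\alpha}a$. Then $f(x)|_\alpha$ is a joinand of $f^a(x)|_\alpha$. For any joinand $f(z)|_\gamma$ with $\gamma\leq\alpha$ we have $z\sqsubseteq_\gamma x$, so $f(z)|_\gamma\leq f(x)|_\gamma\leq f(x)|_\alpha$. Thus $f^a(x)=_\alpha f(x)$.
\end{pf}

Conversely, compatible tangents can be glued.

\begin{lem}
\label{glue}
Let $a_1,\ldots,a_m\in L^k$, and let $g_1,\ldots,g_m:L^k\to L$ be regular, with $g_i=_\alpha g_j$ whenever $a_i=_{<\alpha}a_j$. Then some weakly monotone $f$ is tangent to $g_i$ at $a_i$ for every $i$.
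\end{lem}
\begin{pf}
Let $i(x)$ be the least $i$ maximizing $\Delta(x,a_i)$, and put $f(x)=g_{i(x)}(x)$. Suppose that $x\sqsubseteq_\alpha y$. If $\Delta(x,a_i)<\alpha$ for all $i$, then $\Delta(y,a_i)=\Delta(x,a_i)$ for all $i$, so $i(x)=i(y)$. Otherwise $a_{i(x)}=_{<\alpha}x=_{<\alpha}y=_{<\alpha}a_{i(y)}$. In both cases $f(x)=_\alpha g_{i(y)}(x)\sqsubseteq_\alpha f(y)$, so $f$ is weakly monotone.

If $x=_{<\alpha}a_i$, then $a_{i(x)}=_{<\alpha}a_i$, and so $f(x)=_\alpha g_i(x)$.
\end{pf}

\begin{lem}
\label{lextangent}
Let $a,b\in L$, $p=\delta(a,b)$ and $q=\delta(b,a)$. At $(a,b)$, the function $x\sqcup y$ is tangent to
$$x|_q\vee y\ \text{ if }q<p,\qquad x\vee y|_p\ \text{ if }p<q,\qquad x|_p\vee y|_p\ \text{ if }p=q.$$
The dual statement holds for $\sqcap$.
\end{lem}
\begin{pf}
First let $x,y$ be $\sqsubseteq$-incomparable, so that $\beta=\delta(x,y)=\delta(y,x)$ is a level. We claim that $x\sqcup y$ is $z=(x\vee y)|_\beta$. We have $x\sqsubset_\beta z$ and $y\sqsubset_\beta z$. Let $x,y\sqsubseteq w$. If $\Delta(x,w)<\beta$, then $z\sqsubseteq w$ because $z=_{<\beta}x$. Otherwise $x,y\leq_\beta w$, so $z\leq w$. This proves the claim. Together with the obvious case of comparable elements, it shows that $x=_{<\alpha}y$ implies $x\sqcup y=_\alpha x\vee y$.

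Now let $(x,y)=_{<\alpha}(a,b)$. If $\alpha\leq\min(p,q)$, then $x=_{<\alpha}y$, and both $x\sqcup y$ and the displayed expression are $=_\alpha x\vee y$. If $\alpha>\min(p,q)$, then $x,y$ first differ at the same level as $a,b$ and compare there in the same way. The displayed expression is then $y$, $x$ or $(x\vee y)|_p$, respectively, and equals $x\sqcup y$.
\end{pf}

\section{Systems of equations}
\label{s-systems}

In this section we replace terms by systems of equations and prove that passing to tangents preserves solutions.

A \emph{system} is a list of equations $x_i=\varphi_i(x_1,\ldots,x_n)$, $i\in[n]$, where $\varphi_i$ is weakly monotone and each index $i$ has a \emph{type} $\eta_i\in\{\mu,\nu\}$. We define weakly monotone maps $\sigma_k:L^{n-k}\to L^k$, starting from the trivial map $\sigma_0$, by
$$F_k(z,p)=\varphi_k(\sigma_{k-1}(z,p),z,p),\qquad
\sigma_k(p)=(\sigma_{k-1}(a,p),a)\ \text{ where }a=\eta_kz.F_k(z,p).$$
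The \emph{solution} is $v=\sigma_n\in L^n$. It satisfies all the equations, and $\sigma_k(v_{k+1},\ldots,v_n)=(v_1,\ldots,v_k)$. If all $\varphi_i$ are monotone, then $v$ is the usual nested solution in $(L,\leq)$.

Finitely many closed terms give rise to a \emph{flat system}, with one unknown for each occurrence of a subterm, children being numbered before their parents. The equation of an operation applies it to the unknowns of the children. The equation of a binder is $x_i=x_k\vee x_k$, where $k$ is its body. The equation of a bound variable is $x_i=x_k\vee x_k$, where $k$ is its binder. The $\nu$-binders have type $\nu$, and all other indices have type $\mu$.

Under any interpretation, for $i\leq k$, the $i$th component of $\sigma_k(p)$ is the value of the $i$th subterm when each free variable gets the value of its binder in $(\sigma_k(p),p)$. This follows by induction on $k$: the map $F_k(-,p)$ is the function denoted by the body if $k$ is a binder, and is constant otherwise. In particular, the solution contains the value of every closed subterm.

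\begin{prop}
\label{local}
Consider two systems with the same types, right sides $\varphi_i$ and $\varphi_i'$, and solutions $v$ and $v'$. If each $\varphi'_i$ is $\alpha$-tangent to $\varphi_i$ at $v$, then $v=_\alpha v'$. If they are tangent at $v$, then $v=v'$.
\end{prop}
\begin{pf}
If $f,g:L\to L$ are $\beta$-tangent at $\eta f$, then $\eta f=_\beta\eta g$. This follows by induction on the levels up to $\beta$, using Lemma~\ref{compare} in both directions.

Put $v_{>k}=(v_{k+1},\ldots,v_n)$. We show by induction on $k$ that $\sigma_k$ and $\sigma'_k$ are $\alpha$-tangent at $v_{>k}$; the case $k=n$ is the proposition. By the induction hypothesis and the chain rule, $F_k$ and $F_k'$ are $\alpha$-tangent at $(v_k,v_{>k})$. Let $\beta\leq\alpha$ and $p=_{<\beta}v_{>k}$. Then $a=\eta_kz.F_k(z,p)$ satisfies $a=_{<\beta}v_k$. So $F_k(-,p)$ and $F_k'(-,p)$ are $\beta$-tangent at $a$, whence $a=_\beta\eta_kz.F'_k(z,p)$. The two parametrized fixed points are therefore $\alpha$-tangent at $v_{>k}$, and the chain rule completes the step.
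\end{pf}

For monotone systems we use a known description of the solution. A \emph{lower certificate} is a directed graph, possibly infinite, in which each vertex $p$ has a label in $[n]$ and a value $e(p)\in L$, subject to two conditions. Let $u^p_k$ be the supremum of the values of the successors of $p$ with label $k$.
\begin{itemize}
\item[C1.] If $p$ has label $i$, then $e(p)\leq\varphi_i(u^p_1,\ldots,u^p_n)$.
\item[C2.] On every infinite path, the largest label occurring infinitely often has type $\nu$.
\end{itemize}
\emph{Upper certificates} are defined dually, with values $c(q)$, infima $w^q_k$ and type $\mu$. A certificate is \emph{exact} if for each $i$ it has a vertex with label $i$ and value $v_i$. The next lemma is a form of the fixed point game of \cite{BKP}; see also \cite{HSC}. We include a proof of the version that we need.

\begin{lem}
\label{cert}
Let all $\varphi_i$ be monotone. In a lower certificate, every vertex with label $i$ has value at most $v_i$, and an exact lower certificate exists. The dual statements hold for upper certificates.
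\end{lem}
\begin{pf}
We use induction on $n$. Let $S_z$ consist of the first $n-1$ equations with $x_n=z$, and put $F=F_n$, so that $v_n=\eta_nF$.

Given a lower certificate and a vertex $p$, let $z_p$ be the supremum of the values of the vertices with label $n$ reachable from $p$ by a nonempty path. The vertices with smaller labels reachable from $p$, possibly by the empty path, form a lower certificate for $S_{z_p}$. Their values are thus bounded by the components of $\sigma_{n-1}(z_p)$, and $e(p)\leq F(z_p)$ if $p$ has label $n$. It remains to bound the values with label $n$ by $v_n$. If $\eta_n=\nu$, their supremum $z$ satisfies $z\leq F(z)$, so $z\leq v_n$. If $\eta_n=\mu$, then C2 permits well-founded induction along reachability between these vertices, which gives $e(p)\leq F(z_p)\leq F(v_n)=v_n$.

We turn to existence. If $\eta_n=\nu$, take an exact certificate for $S_{v_n}$ and add a vertex with label $n$ and value $v_n$, joined in both directions to every vertex, itself included. If $\eta_n=\mu$, put $z_\rho=\bigvee_{\tau<\rho}F(z_\tau)$ for all ordinals $\rho$, and choose $\theta$ with $z_\theta=v_n$. For $\rho\leq\theta$ take disjoint exact certificates $T_\rho$ for $S_{z_\rho}$, and new vertices $q_\rho$ with label $n$ and value $F(z_\rho)$. Add edges from $q_\rho$ to all of $T_\rho$, and from all of $T_\rho\cup\{q_\rho\}$ to each $q_\tau$ with $\tau<\rho$. Then C1 holds, and C2 holds because an infinite path eventually stays in one $T_\rho$. Exactness is witnessed in $T_\theta\cup\{q_\theta\}$.
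\end{pf}

\section{A game for regular systems}
\label{s-game}

In this section we determine which comparisons $v_i\leq_\alpha v_j$ are forced in a system of regular functions by given hypotheses.

A \emph{scheme} consists of types $\eta_1,\ldots,\eta_n$ and the following data.
\begin{itemize}
\item Each $i\in[n]$ is a \emph{join}, \emph{meet} or \emph{function} index. A join or meet index has a finite set $K_i$ of pairs $(k,\beta)$ with $k\in[n]$ and $\beta\leq\kappa$. A function index has a tuple $\ar(i)$ of indices.
\item For each level $\alpha$ there is an equivalence relation $\sim_\alpha$ on the function indices. Related indices have tuples of equal length, and $\sim_\alpha$ shrinks as $\alpha$ grows.
\item There is an $n\times n$ matrix $H$ of ordinals $\leq\kappa$.
\end{itemize}
Take a strong model and regular functions $g_i$ such that $g_i=_\alpha g_j$ whenever $i\sim_\alpha j$. Let $v$ solve the system whose $i$th equation is, according to the kind of $i$,
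\begin{equation}
x_i=\bigvee_{(k,\beta)\in K_i}x_k|_\beta,\qquad
x_i=\bigwedge_{(k,\beta)\in K_i}x_k|^\beta,\qquad\text{or}\qquad
x_i=g_i(x_{\ar(i)}).\label{e3}
\end{equation}
These data form an \emph{instance} of the scheme if $\delta(v_a,v_b)\geq H(a,b)$ for all $a,b\in[n]$.

The \emph{game} of the scheme has positions $(i,j,\alpha)$, at which Prover claims that $v_i\leq_\alpha v_j$ and Refuter denies it. In each round, Prover selects one of the following moves.
\begin{itemize}
\item[M1.] If $i$ is a join index: Refuter picks $(k,\beta)\in K_i$, giving $(k,j,\min(\alpha,\beta))$.
\item[M2.] If $i$ is a meet index: Prover picks $(k,\beta)\in K_i$ with $\beta\geq\alpha$, giving $(k,j,\alpha)$.
\item[M1d.] If $j$ is a meet index: Refuter picks $(l,\beta)\in K_j$, giving $(i,l,\min(\alpha,\beta))$.
\item[M2d.] If $j$ is a join index: Prover picks $(l,\beta)\in K_j$ with $\beta\geq\alpha$, giving $(i,l,\alpha)$.
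\item[M3.] If $i\sim_\alpha j$: Refuter picks a coordinate $r$, giving $(\ar(i)_r,\ar(j)_r,\alpha)$.
\item[M4.] Prover picks $a,b$ with $\alpha<H(a,b)$, and Refuter picks $(i,a,\alpha)$ or $(b,j,\alpha)$.
\end{itemize}
M1, M2 and M3 \emph{advance} the left side, and M1d, M2d and M3 advance the right side. The first option in M4 \emph{restarts} the right side, and the second restarts the left side.

A player who cannot move loses. Prover wins an infinite play iff one of the following holds.
\begin{itemize}
\item The left side is advanced infinitely often and restarted finitely often, and the largest left index occurring infinitely often has type $\mu$.
\item The same is true of the right side, with type $\nu$.
\end{itemize}

Only finitely many positions are reachable from a given one. Prover's objective is a Rabin condition with $n$ pairs: the pair for $i$ says that the appropriate side is advanced to $i$ infinitely often, but only finitely often restarted or advanced to a larger index. Finite Rabin games are determined, and deciding whether the Rabin player wins is in NP \cite{EJ}. If all types are $\mu$, a single pair suffices, and the game can be solved in polynomial time.

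\begin{lem}
\label{sound}
If $v_i\not\leq_\alpha v_j$ in some instance, then Refuter wins from $(i,j,\alpha)$.
\end{lem}
\begin{pf}
Fix exact lower and upper certificates. At each position $(i,j,\alpha)$, Refuter keeps vertices $p$ and $q$ of them, with labels $i$ and $j$, such that $e(p)\not\leq_\alpha c(q)$. He can begin by exactness. Whenever a side is advanced, he will replace its vertex by a successor. By C2 and its dual, he then wins all infinite plays.

In M1 we have $e(p)\leq\bigvee_{(k,\beta)\in K_i}u^p_k|_\beta$. By (\ref{e1}) and (\ref{e2}), there are $(k,\beta)\in K_i$ and a successor $p'$ with label $k$ such that $e(p')\not\leq_{\min(\alpha,\beta)}c(q)$. In M2 we have $e(p)\leq_\beta u^p_k$ and $\beta\geq\alpha$. So $u^p_k\not\leq_\alpha c(q)$, and (\ref{e2}) supplies a successor. M1d and M2d are dual.

In M3 we have $e(p)\leq g_i(u^p_{\ar(i)})$ and $g_j(w^q_{\ar(j)})\leq c(q)$. Since $g_i=_\alpha g_j$ and these functions are regular, $u^p_{\ar(i)}\leq_\alpha w^q_{\ar(j)}$ fails in some coordinate. Now (\ref{e2}) supplies successors on both sides.

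In M4 we have $v_a\leq_\alpha v_b$, so $e(p)\not\leq_\alpha v_a$ or $v_b\not\leq_\alpha c(q)$. Refuter restarts the corresponding side, using exactness.
\end{pf}

For the converse we need a supply of strong models. The next construction is a concept lattice with degrees in a chain, in the spirit of \cite{Bel}.

\begin{lem}
\label{polarity}
Let $X,Y$ be sets, and let $d(x,y)\leq\kappa$ be an ordinal for each $x\in X$ and $y\in Y$. There is a strong model with elements $e(x)$ and $c(y)$ such that:
\begin{itemize}
\item[(a)] $\delta(e(x),c(y))=d(x,y)$.
\item[(b)] If $\alpha\leq\kappa$ and $u\not\leq_\alpha w$, then there are $x,y$ such that $\gamma=d(x,y)$ is a level, $\gamma\leq\alpha$, $e(x)\leq_\gamma u$ and $w\leq_\gamma c(y)$. If $u=e(x_0)$, one may take $x=x_0$. Dually, if $w=c(y_0)$, one may take $y=y_0$.
\end{itemize}
\end{lem}
\begin{pf}
By the basic theorem on concept lattices \cite{DP}, there is a complete lattice with a join-dense family $e_{x,\beta}$ and a meet-dense family $c_{y,\gamma}$ such that $e_{x,\beta}\leq c_{y,\gamma}$ iff $\min(\beta,\gamma)<d(x,y)$. Note that $c_{y,\gamma}$ decreases as $\gamma$ grows. Define
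$$u|_\alpha=\bigvee\{e_{x,\min(\alpha,\beta)}:e_{x,\beta}\leq u\}.$$
Then
\begin{equation}
u|_\alpha\leq c_{y,\gamma}\iff u\leq c_{y,\min(\alpha,\gamma)},\label{e4}
\end{equation}
since both sides say that $\min(\alpha,\beta,\gamma)<d(x,y)$ whenever $e_{x,\beta}\leq u$. An element is determined by the $c_{y,\gamma}$ above it. So (\ref{e4}) shows that $|_\alpha$ preserves suprema, that $(u|_\alpha)|_\beta=u|_{\min(\alpha,\beta)}$, and that $u=\bigvee_\alpha u|_\alpha$. We have a strong model.

Put $e(x)=\bigvee_\beta e_{x,\beta}$ and $c(y)=\bigwedge_\gamma c_{y,\gamma}$. By (\ref{e4}), $u\leq_\alpha c(y)$ iff $u\leq c_{y,\alpha}$, and $e(x)|_\alpha=e_{x,\alpha}$. This gives (a).

In (b) we may assume that $\alpha<\kappa$. As $u|_\alpha\not\leq w$, there are $e_{x,\beta}\leq u$ and $c_{y,\beta'}\geq w$ with $d(x,y)\leq\min(\alpha,\beta,\beta')$. Since $e(x)\leq_\beta u$ and $w\leq_{\beta'}c(y)$, this pair $x,y$ works. If $u=e(x_0)$, then $e(x)\leq_\gamma e(x_0)$ and $e(x)\not\leq_\gamma c(y)$ give $d(x_0,y)\leq\gamma$, so $x_0,y$ works too. The last claim is dual.
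\end{pf}

\begin{prop}
\label{generic}
Every scheme has an instance in which, for all $i,j,\alpha$, we have $v_i\leq_\alpha v_j$ iff Prover wins from $(i,j,\alpha)$.
\end{prop}
\begin{pf}
Fix a winning strategy for Refuter at each position from which he wins. In this proof, a \emph{history} is such a position followed by finitely many complete rounds in which he obeys that strategy. In a history he can answer every move of Prover.

The \emph{left token} of a history is its shortest initial subhistory after which the left side is neither advanced nor restarted. We label the token with its final left index, which is also the final left index of the history. Right tokens are defined likewise. Every round affects some side, so a history is the longer of its two tokens. Let $X$ and $Y$ be the sets of left and right tokens. Let $d(x,y)$ be the final level of the history with tokens $x,y$, or $\kappa$ if there is no such history. Take $L$, $e$ and $c$ from Lemma~\ref{polarity}.

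Draw an edge $x\to x'$ if $x'$ arises from a history with left token $x$ by one round that advances the left side. An infinite path in $X$ yields a play obeying Refuter's strategy in which the left side is advanced infinitely often and restarted finitely often. So $X$ satisfies C2. With the corresponding edges, $Y$ satisfies the dual condition. Define $u^x$ and $w^y$ from $e$ and $c$ as for certificates. For a function index $j$, let $g_j=g_{T_j}$, where
$$T_j=\{(u^x_{\ar(i)},e(x),\gamma): x\in X\text{ has a label }i\text{ with }i\sim_\gamma j\}.$$
By Lemma~\ref{envelope}, $g_j$ is regular, and $g_j=_\alpha g_{j'}$ when $j\sim_\alpha j'$. Let $v$ solve (\ref{e3}).

{\em Claim.} $X$ is a lower certificate and $Y$ is an upper certificate.

Let $x\in X$ have a join label $i$, and suppose that $e(x)\not\leq z$, where $z=\bigvee_{(k,\beta)\in K_i}u^x_k|_\beta$. By (b), there is $y$ such that $\gamma=d(x,y)$ is a level and $z\leq_\gamma c(y)$. Playing M1 in the history with tokens $x,y$ gives $(k,\beta)\in K_i$ and a successor $x'$ with label $k$ and $d(x',y)=\min(\beta,\gamma)$. But $e(x')|_\beta\leq z\leq_\gamma c(y)$, contrary to (a) and (\ref{e1}).

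Let $x$ have a meet label $i$, and suppose that $e(x)\not\leq_\beta u^x_k$ for some $(k,\beta)\in K_i$. By (b), there is $y$ such that $\gamma=d(x,y)$ is a level, $\gamma\leq\beta$ and $u^x_k\leq_\gamma c(y)$. Playing M2 gives a successor $x'$ with label $k$ and $d(x',y)=\gamma$, again contrary to (a).

If $x$ has a function label $i$, then $e(x)|_\gamma\leq g_i(u^x_{\ar(i)})$ for all $\gamma$. So C1 holds throughout $X$.

Join and meet labels in $Y$ are treated dually. Let $y\in Y$ have a function label $j$. A joinand of $g_j(w^y_{\ar(j)})$ has the form $e(x)|_\gamma$, where $x$ has a label $i\sim_\gamma j$ and $u^x_{\ar(i)}\leq_\gamma w^y_{\ar(j)}$. If it were not below $c(y)$, then $d(x,y)\leq\gamma$, and M3 could be played in the history with tokens $x,y$. This would give successors $x',y'$ with $d(x',y')\leq\gamma$ and $e(x')\leq_\gamma c(y')$, contrary to (a). The claim is proved.

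By Lemma~\ref{cert}, $e(x)\leq v_i$ if $x$ has label $i$, and $v_j\leq c(y)$ if $y$ has label $j$. Applying this to histories with no rounds, we get $v_i\not\leq_\alpha v_j$ whenever Refuter wins from $(i,j,\alpha)$.

It remains to check that we have an instance, for then Lemma~\ref{sound} gives the converse. Suppose that $\alpha<H(a,b)$ and $v_a\not\leq_\alpha v_b$. By (b), there are $x,y$ with $\gamma=d(x,y)\leq\alpha$, $e(x)\leq_\gamma v_a$ and $v_b\leq_\gamma c(y)$. Let Prover play M4 with $a,b$ in the corresponding history. Refuter's first option gives a right token $y'$ with label $a$ and $d(x,y')=\gamma$, although $e(x)\leq_\gamma v_a\leq c(y')$. His second option is impossible for the dual reason.
\end{pf}

\section{The realization theorem}
\label{s-real}

In this section we return to weakly monotone functions and to the full language.

Fix a flat system with $n$ unknowns, together with values for its level variables. A \emph{pattern} is an $n\times n$ matrix $D$ of ordinals $\leq\kappa$ with $D(i,i)=\kappa$ and $D(i,k)\geq\min(D(i,j),D(j,k))$. An interpretation \emph{realizes} $D$ if its solution satisfies $\delta(v_i,v_j)=D(i,j)$ for all $i,j$. Every interpretation realizes a pattern.

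We associate with $D$ a scheme $\Sigma_D$, having the types of the system and $H=D$. The equations for $\vee,\wedge,|_\beta,|^\beta$ already have the form (\ref{e3}). A right side $x_k\sqcup x_l$ is replaced by the expression in Lemma~\ref{lextangent} for $p=D(k,l)$ and $q=D(l,k)$, and $\sqcap$ is treated dually. The occurrences of function symbols are the function indices. We put $i\sim_\alpha j$ if $i$ and $j$ carry the same symbol and $\alpha\leq\min(D(k,l),D(l,k))$ for each pair $k,l$ of corresponding arguments.

\begin{thm}
\label{realization}
A pattern $D$ is realized by weakly monotone functions on some strong model iff Refuter wins the game of $\Sigma_D$ from $(i,j,D(i,j))$ for all $i,j$ with $D(i,j)<\kappa$.
\end{thm}
\begin{pf}
Suppose that $D$ is realized, with solution $v$. If the index $i$ carries the symbol $f$, let $g_i$ be the function $f^a$ of Proposition~\ref{tangent} for $a=v_{\ar(i)}$. Then $g_i=_\alpha g_j$ whenever $i\sim_\alpha j$. By that proposition and Lemma~\ref{lextangent}, the right sides of (\ref{e3}) are tangent at $v$ to the original ones. So $v$ solves (\ref{e3}), by Proposition~\ref{local}, and we have an instance of $\Sigma_D$. Now apply Lemma~\ref{sound}.

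Conversely, take the instance of $\Sigma_D$ given by Proposition~\ref{generic}, with solution $v$. We have $\delta(v_i,v_j)\geq D(i,j)$ because it is an instance, and the reverse inequality by the assumption on Refuter. Hence, for occurrences $i,j$ of one symbol, $i\sim_\alpha j$ iff $v_{\ar(i)}=_{<\alpha}v_{\ar(j)}$. Lemma~\ref{glue} interprets each symbol by a weakly monotone function that is tangent to $g_i$ at $v_{\ar(i)}$ for each of its occurrences $i$. By Lemma~\ref{lextangent} and Proposition~\ref{local}, the flat system has solution $v$ under this interpretation.
\end{pf}

\begin{cor}
\label{upper}
The set of valid universal sentences is the same for all limit ordinals $\kappa$. It belongs to $\Pi_2^p$, and its restriction to sentences without $\nu$ belongs to coNP.
\end{cor}
\begin{pf}
Form the flat system of all terms in the sentence, and identify each term with its index. Then $s\leq t$ holds iff $D(s,t)=\kappa$, and $s\sqsubseteq_\xi t$ holds iff $\xi<D(s,t)$ and $\xi\leq D(t,s)$. Equality and $\sqsubseteq$ are likewise read off from $D$.

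Thus both the truth of the sentence and the games in Theorem~\ref{realization} depend only on the relative order of the entries of $D$, the values of the level variables, and $\kappa$. With $m$ level variables, we may take all these values in $\{0,\ldots,n^2+m\}\cup\{\kappa\}$. To show that the sentence is not valid, guess the values and a pattern that falsifies it, and check that Prover wins none of the at most $n^2$ games. The games have polynomial size, so an NP oracle performs this check. Without $\nu$, no oracle is needed.
\end{pf}

\section{Identities and bisimulations}
\label{s-bisim}

In this section we show that for identities in $\wedge,\vee$, the search through patterns can be replaced by partition refinement.

Fix such an identity $s=t$ and its flat system. Let $E$ be an equivalence relation on $[n]$. Write $i\sim_Ej$ if $i,j$ carry the same function symbol and their corresponding arguments are related by $E$. Let $G_E$ be the game of the scheme with $H=0$ in which every $\sim_\alpha$ is $\sim_E$. In this game M4 is unavailable and the level never changes, so we omit it from positions. Put
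$$\Phi(E)=\{(i,j):\text{Prover wins }G_E\text{ from both }(i,j)\text{ and }(j,i)\}.$$
We call $E$ a \emph{fair bisimulation} if $E\subseteq\Phi(E)$, by analogy with the notion for transition systems in \cite{HR}.

By Proposition~\ref{generic}, $\Phi(E)$ is an equivalence relation. Also $\Phi$ is monotone, since enlarging $E$ only gives Prover more moves. So the sequence $E_0=[n]^2$, $E_{m+1}=\Phi(E_m)$ decreases and becomes constant by $m=n$. Its limit $E_*$ is the greatest fair bisimulation.

\begin{thm}
\label{bisim}
An identity $s=t$ in $\wedge,\vee$ is valid in strong models iff $(s,t)\in E_*$. It holds for all monotone functions on complete lattices iff $(s,t)\in E_1$.
\end{thm}
\begin{pf}
Let an interpretation realize $D$. Suppose that the least value $\alpha$ of $D$ on $E_*$ is a level, attained at $(i,j)$. Then the relation $\sim_\alpha$ of $\Sigma_D$ contains $\sim_{E_*}$. So Prover's winning strategy in $G_{E_*}$ also wins the game of $\Sigma_D$ from $(i,j,\alpha)$, contrary to Theorem~\ref{realization}. Hence indices related by $E_*$ always have equal values.

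For the converse, put $E_\alpha=E_*$ for infinite $\alpha$. Apply Proposition~\ref{generic} to the scheme with $H=0$ in which $\sim_\alpha$ is $\sim_{E_\alpha}$. In the resulting instance, $v_i=_\alpha v_j$ iff $(i,j)\in E_{\alpha+1}$. Hence $v_i=_{<\alpha}v_j$ iff $(i,j)\in E_\alpha$, and the functions $g_i$ belonging to one symbol satisfy the hypothesis of Lemma~\ref{glue} at the points $v_{\ar(i)}$. Gluing them and using Proposition~\ref{local}, we obtain an interpretation with solution $v$. In it, $v_i=v_j$ only if $(i,j)\in E_*$.

Finally, in an instance of the scheme of $G_{E_0}$, all occurrences of a symbol receive the same monotone function. Conversely, monotone functions on a complete lattice form such an instance when each $|_\alpha$ is the identity. The last claim thus follows from Lemma~\ref{sound} and Proposition~\ref{generic}.
\end{pf}

\begin{cor}
\label{np}
Validity of identities in $\wedge,\vee$ is in NP, and in P for identities without $\nu$.
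\end{cor}
\begin{pf}
Guess an equivalence relation $E$ containing $(s,t)$, and witnesses for Prover's wins from all its pairs. Without $\nu$, compute $E_0,\ldots,E_n$ directly.
\end{pf}

Suppose now that only function symbols, $\vee$ and $\mu$ occur. The \emph{summands} of $i$ are the function indices reached from $i$ by zero or more steps from a join index to an index in its equation. An equivalence relation $E$ is a \emph{strong bisimulation} if, for $(i,j)\in E$, every summand of $i$ is related by $\sim_E$ to a summand of $j$. When unary symbols are read as actions, this is Milner's notion for regular behaviours \cite{Mil}.

\begin{cor}
\label{milner}
An identity built from function symbols, $\vee$ and $\mu$ is valid in strong models iff its sides are related by a strong bisimulation.
\end{cor}
\begin{pf}
Here Prover wins an infinite play iff the left side is advanced infinitely often. Let $E$ be a fair bisimulation and $(i,j)\in E$. Refuter can steer the left side towards any given summand of $i$. To win, Prover must eventually play M3 there, and this exhibits a matching summand of $j$.

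Conversely, let $E$ be a strong bisimulation. From a pair in $E$, Prover plays M1 until the left index is a function index. If this never happens, she wins. Otherwise she uses M2d to reach a matching summand and plays M3. Refuter is then stuck or returns to a pair in $E$.
\end{pf}

For monotone functions, the identities of this fragment are instead given by simulation equivalence \cite{Sup}.

\section{Lower bounds}
\label{s-lower}

In this section we prove that the bounds above are sharp. What makes the lexicographic operations harder is the following valid disjunction.

\begin{lem}
\label{dichotomy}
Let $h:L\to L$ be weakly monotone, $h(a)=a$ and $a\sqsubseteq b$. Then $a\sqsubseteq h(b)$ or $h(b)\sqsubseteq b$.
\end{lem}
\begin{pf}
We may assume that $a\sqsubset_\beta b$ for some $\beta$. Then $a\sqsubseteq_\beta h(b)$. So either $a\sqsubset_\beta h(b)$, or $h(b)=_\beta a\sqsubset_\beta b$.
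\end{pf}

Let $\psi$ be a propositional formula built by conjunction and disjunction from literals over $X_1,\ldots,X_m,Y_1,\ldots,Y_r$. We attach terms $P_\ell,Q_\ell$ to each literal $\ell$.

For a $Y$-literal, take a variable $x_\ell$ and a unary symbol $f_\ell$, and put $P_\ell=Q_\ell=f_\ell(x_\ell)$. For $i\in[m]$, take a unary symbol $h_i$ and a constant $c_i$, and put $a_i=\mu z.h_i(z)$ and $b_i=a_i\sqcup c_i$. Let
$$(p_{X_i},q_{X_i})=(a_i,h_i(b_i)),\qquad(p_{\neg X_i},q_{\neg X_i})=(h_i(b_i),b_i).$$
With further constants $o$ and $k_\ell$, define for each $X$-literal
$$P_\ell=o\sqcup(k_\ell\sqcap p_\ell),\qquad Q_\ell=o\sqcup(k_\ell\sqcap q_\ell).$$
Obtain $B$ from $\psi$ by replacing each $\ell$ by $P_\ell$, conjunction by $\sqcup$, and disjunction by $\sqcap$. Let $B'$ be the $\sqcup$-join of all $Q_\ell$. Finally, put $s=\Gamma.B$ and $t=\Gamma'.B'$, where
$$\Gamma=\nu x_{Y_1}\mu x_{\neg Y_1}\cdots\nu x_{Y_r}\mu x_{\neg Y_r},\qquad
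\Gamma'=\mu x_{\neg Y_1}\nu x_{Y_1}\cdots\mu x_{\neg Y_r}\nu x_{Y_r}.$$

Let $W$ be the set of truth assignments to the $Y_j$. For a $Y$-literal $\ell$, let $w[\ell]$ be the result of changing $w\in W$ so that $\ell$ is true. For $Z\subseteq W$ put
$$R_\ell(Z)=\{w\in W:\ell\text{ is false in }w\text{ and }w[\ell]\in Z\}.$$

\begin{lem}
\label{core}
Let $A$ be an assignment to the $X_i$ with no extension satisfying $\psi$. Evaluate $s$ and $t$ in the powerset lattice of $W$, reading $f_\ell$ as $R_\ell$. For $X$-literals, replace $Q_\ell$ by $\emptyset$, and $P_\ell$ by $W$ if $\ell$ is false in $A$ and by $\emptyset$ otherwise. Then $s=W$ and $t=\emptyset$.
\end{lem}
\begin{pf}
Since $\psi$ is false in $(A,w)$, induction on $\psi$ shows that $w\in B$ whenever $w\in P_\ell$ for all literals $\ell$ false in $(A,w)$. This settles the case $r=0$.

Let $r>0$, and number the variables of $\Gamma$ from the inside out. Then $s$ is the value of every unknown in the system $x_1=B$, $x_2=x_1,\ldots,x_{2r}=x_{2r-1}$, with the types given by $\Gamma$. Take vertices $(w,k)$ with label $k$ and value $\{w\}$. Draw edges $(w,k)\to(w,k-1)$ for $k>1$, and $(w,1)\to(w[\ell],k)$ whenever $\ell$ is false in $w$ and $x_\ell$ has number $k$. C1 holds by the first paragraph.

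Along a path, the two literals of each $Y_j$ are used alternately. So on an infinite path, the largest recurring label belongs to the outer variable of some pair $x_{Y_j},x_{\neg Y_j}$, and has type $\nu$. We have a lower certificate, whence $s=W$.

For $t$, build the graph in the same way from $\Gamma'$, with values $W\setminus\{w\}$. The largest recurring label now has type $\mu$. At $(w,1)$, the dual of C1 holds because $w\notin R_\ell(Z)$ if $\ell$ is true in $w$ or $w[\ell]\notin Z$. We have an upper certificate, whence $t=\emptyset$.
\end{pf}

\begin{thm}
\label{hardlex}
The identity $s\sqcup t=t$ is valid iff $\forall X_1\cdots\forall X_m\exists Y_1\cdots\exists Y_r\,\psi$ is true.
\end{thm}
\begin{pf}
Suppose that the quantified formula is true, and fix an interpretation. By Lemma~\ref{dichotomy}, there is an assignment to the $X_i$ such that $P_\ell\sqsubseteq Q_\ell$ for all true $X$-literals. Extend it to an assignment satisfying $\psi$, and let $N$ be the $\sqcup$-join of the $Q_\ell$ over all true literals. By induction on the true subformulas of $\psi$, we have $B\sqsubseteq N\sqsubseteq B'$ for all values of the $x_\ell$.

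By F2, if $f,g$ are weakly monotone and $f(z)\sqsubseteq g(z)$ for all $z$, then $\eta f\sqsubseteq\eta g$. Moreover, $N$ contains only one variable from each pair, so $\Gamma$ and $\Gamma'$ agree once the vacuous binders are removed. Therefore
$$s\sqsubseteq\Gamma.N=\Gamma'.N\sqsubseteq t.$$

Suppose now that the formula is false, and take $A$ as in Lemma~\ref{core}. Let $L$ be the product of the chain $0<1<2$ and the powerset of $W$, with $(j,Z)|_0=(j,\emptyset)$ and $|_\alpha$ the identity for $\alpha>0$. This is a strong model. Put $f_\ell(j,Z)=(1,R_\ell(Z))$ and $o=(1,\emptyset)$. Let $k_\ell$ be the top of $L$ if $\ell$ is false in $A$, and the bottom otherwise.
\begin{itemize}
\item If $X_i$ is false in $A$, let $h_i(j,Z)$ be $(1,W)$ for $j\leq1$ and $(1,\emptyset)$ for $j=2$, and let $c_i=(2,\emptyset)$. Then $a_i=(1,W)$ and $h_i(b_i)=(1,\emptyset)$.
\item If $X_i$ is true in $A$, let $h_i(j,Z)=(j,W)$ and $c_i=(1,\emptyset)$. Then $a_i=(0,W)$, $b_i=(1,\emptyset)$ and $h_i(b_i)=(1,W)$.
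\end{itemize}
All these functions are weakly monotone. For each $X$-literal we get $Q_\ell=(1,\emptyset)$, while $P_\ell$ is $(1,W)$ if $\ell$ is false in $A$ and $(1,\emptyset)$ otherwise.

So $B$ and $B'$ take all their values among the elements $(1,Z)$, and hence the fixed points computed by $\Gamma$ and $\Gamma'$ lie there too. On these elements $\sqsubseteq$ is inclusion. Lemma~\ref{core} now gives $s=(1,W)$ and $t=(1,\emptyset)$.
\end{pf}

\begin{thm}
\label{hardjoin}
Let $m=0$, write $\wedge,\vee$ for $\sqcap,\sqcup$ in $B$, $B'$ and $t$, and put $s'=\Gamma.(B\vee t)$. The identity $s'=t$ is valid iff $\psi$ is satisfiable.
\end{thm}
\begin{pf}
If $\psi$ is unsatisfiable, then Lemma~\ref{core} gives $s'=W$ and $t=\emptyset$. So let $\psi$ be satisfiable.

We first treat monotone $f_\ell$. We use the fact that if $C$ is monotone, $\Theta$ is a prefix binding its variables, and $c\leq\Theta.C$, then $\Theta.(C\vee c)=\Theta.C$. This is clear for the empty prefix. For $\Theta=\eta y.\Theta_0$, put $G(y)=\Theta_0.C$ and $G'(y)=\Theta_0.(C\vee c)$. When $y\geq\eta G$ we have $G(y)\geq c$, so $G'(y)=G(y)$ by induction. As $\eta G'\geq\eta G$, both $\eta G$ and $\eta G'$ are fixed points of both maps, and so they are equal.

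Define $N$ from a satisfying assignment as before. Then
$$t\leq s'\leq\Gamma.(N\vee t)=\Gamma'.(N\vee t)\leq\Gamma'.(B'\vee t)=t.$$

Now take an arbitrary interpretation, let $a,b$ be the values of $s',t$, and suppose that $\alpha=\Delta(a,b)$ is a level. Every argument of $f_\ell$ is a variable bound in $\Gamma$ or $\Gamma'$, so its value in the solution of the flat system is $a$ or $b$. The regular function $f_\ell^a$ is $\alpha$-tangent to $f_\ell$ at both points. By Proposition~\ref{local}, replacing each $f_\ell$ by $f_\ell^a$ preserves the values of $s'$ and $t$ up to $=_\alpha$. By the monotone case, the new values are equal. Thus $a=_\alpha b$, a contradiction.
\end{pf}

\begin{cor}
\label{table}
Over strong models, validity of identities in $\wedge,\vee$ is NP-complete, and in P without $\nu$. Validity of identities in $\sqcap,\sqcup$ and validity of universal sentences are both $\Pi_2^p$-complete, and coNP-complete without $\nu$. For identities in $\sqcap,\sqcup$, the same holds over all models.
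\end{cor}
\begin{pf}
The upper bounds are Corollaries~\ref{upper} and~\ref{np}. The lower bounds are Theorems~\ref{hardlex} and~\ref{hardjoin}. For $r=0$, the former reduces the tautology problem to identities without $\nu$. By Lemma~\ref{lex}, models and strong models satisfy the same identities in $\sqcap,\sqcup$.
\end{pf}

\section{Conclusion}

We have decided the universal theory of weakly monotone functions over strong models, with both lattice structures and both fixed point operations. The identities of the original lattice structure arise from those of the monotone case by iterating one refinement step. The identities of the lexicographic structure lie strictly between these two sets. They form a $\Pi_2^p$-complete set, although both of the enclosing sets are in NP.

Two cases are not covered. In models that are not strong, $\vee$ need not be weakly monotone, and we have treated only the lexicographic operations. Also, the models that refute our sentences need not be distributive. It would be useful to know the additional laws of the particular models of \cite{RW}, especially when their negation is included in the language.

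\end{document}
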